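\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Proj}{Proj}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Existence, Uniqueness and Constancy of Nash Equilibria\\ in Relative Investment Games with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

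\begin{document}
\maketitle

\begin{abstract}
We study the $n$-agent relative investment game of Lu, Hu, Yang and Zhu in a jump-diffusion market, with bounded strategies. For exponential utility we find an explicit number $\kappa$ such that there is at most one constant Nash equilibrium for all drifts and jump intensities if and only if $\kappa\le1$. When all jump sizes have one sign, $\kappa\le1$ is also necessary and sufficient for each of two further properties to hold for all drifts: an open-loop equilibrium exists, and every open-loop equilibrium is constant. The inequality can fail with two agents and arbitrarily weak competition, which disproves the conjecture that all equilibria are constant. For power utility we give a condition on preferences, sharp apart from the case of equality, for existence in every market. We prove the conjecture for logarithmic utility, including closed-loop strategies. For the other two utilities we prove it among Lipschitz feedback strategies, under nondegeneracy and parabolicity conditions.
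\end{abstract}

\section{Introduction}

Investors who are judged against their peers have a reason to copy their peers' exposure to market-wide risk. With one common Brownian motion and competition weights below one, this imitation settles at a unique constant equilibrium \cite{LZ}. A common jump adds a second exposure to copy. An agent who holds a single stock generally cannot match both exposures. If one agent follows the Brownian exposure of the group and another follows its jump exposure, their positions can amplify each other without bound.

This paper determines when that happens in the model of Lu, Hu, Yang and Zhu \cite{LHYZ}. They showed that constant equilibria solve a nonlinear system (their Theorems 2.2, 2.6 and 2.9). For exponential and power utilities they gave smallness conditions under which the system has at most one solution in a prescribed box (their Corollaries 2.5 and 2.8). Those corollaries also assert existence; we return to this in Section~\ref{sec.examples}. They asked whether equilibria can depend on time or on the state, and conjectured that they cannot \cite[Remark 2.3 and Section 4.3]{LHYZ}.

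\smallskip
\noindent\textbf{Related literature.}
For Brownian markets, existence and uniqueness results are due to Espinosa and Touzi \cite{ET}, Lacker and Zariphopoulou \cite{LZ}, and Fu and Zhou \cite{FZ}, among others. Frei and dos Reis \cite{FdR} showed that equilibria may fail to exist when coefficients are random. B\"auerle and G\"oll \cite{BG} allow jumps, with all agents trading in the same market. Mean field games with jumps are treated in \cite{BH,BWY,JLWZ}, and \cite{GHYZ} revisits the $n$-agent jump-diffusion game numerically. Apart from \cite{LHYZ}, the closest $n$-agent result is that of Bank and Sedrakjan \cite{BS}. They prove existence for power utility, with general jumps and private signals, when positions are confined to prescribed compact intervals. Here each strategy is bounded but no bound is prescribed, and existence can then fail.

Several of our tools are familiar. The reduction to aggregate exposures follows \cite{LZ}. The injectivity argument is in the spirit of Gale and Nikaido \cite{GN}. The change of measure in Section~\ref{sec.open} is an elementary case of the invariance of BMO norms \cite{Kaz}. Section~\ref{sec.feedback} uses the usual linearization argument for nonlinear parabolic systems.

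\smallskip
\noindent\textbf{Our contribution.}
All results concern bounded strategies in the sense of Definition~\ref{def.nash}.
\begin{enumerate}
\item For exponential utility we replace the sufficient conditions of \cite{LHYZ} by a condition $\kappa\le1$ that is necessary and sufficient for uniqueness in $\R^n$ for all drifts and intensities. A second index $\rho$ decides existence for all drifts whenever $\rho\ne1$ (Theorem~\ref{thm.exp}). For jumps of one sign the two thresholds coincide, and we also settle the case of equality (Corollary~\ref{cor.sign}).
\item For power utility we give an index $\varrho$ of the preferences such that an equilibrium exists in every market if $\varrho<1$, and not in every market if $\varrho>1$ (Theorem~\ref{thm.power}).
\item We show that the conjecture is false in general for exponential and power utilities. For exponential utility it fails even under the smallness conditions of \cite{LHYZ}. It is true for logarithmic utility (Theorem~\ref{thm.log}).
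\item For exponential and power utilities we prove two corrected forms of the conjecture. A constant equilibrium that is unique and regular is the only open-loop equilibrium (Theorem~\ref{thm.open}). Under nondegeneracy and parabolicity conditions, every Lipschitz feedback equilibrium is constant (Theorem~\ref{thm.feedback}). Neither result restricts the horizon.
\end{enumerate}

Section~\ref{sec.game} treats the three utilities in turn, and Section~\ref{sec.nonconstant} studies non-constant strategies. Section~\ref{sec.examples} gives examples and Section~\ref{sec.conclusion} concludes. The corollaries are proved in the appendices.

\section{The multi-agent portfolio game}\label{sec.game}

There are $n\ge2$ agents, indexed by $\mathcal I=\{1,\dots,n\}$. On $[0,T]$, agent $i$ trades a bond with zero interest and a stock
\[
\dif S^i_t=S^i_{t-}\big(\mu_i\dif t+\nu_i\dif W^i_t+\sigma_i\dif B_t+\alpha_i\dif M^i_t+\beta_i\dif M^0_t\big).
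\]
Here $M^m_t=N^m_t-\lambda_mt$, and $N^0,\dots,N^n$ are Poisson processes with intensities $\lambda_m>0$. These processes and the Brownian motions $B,W^1,\dots,W^n$ are independent and generate the augmented filtration $(\mathcal F_t)$. We assume $\nu_i,\sigma_i\ge0$ and $\nu_i^2+\sigma_i^2>0$. We allow any $\mu\in\R^n$, whereas \cite{LHYZ} takes $\mu_i>0$. The competition weights are $\theta_i\in(0,1)$. We write
\[
\tau_i=\theta_i/n,\qquad \bar\theta=\sum_i\tau_i<1,\qquad \Sigma=\diag(\nu_1^2,\dots,\nu_n^2)+\sigma\sigma^{\top},
\]
and $e_1,\dots,e_n$ for the standard basis.

In the CARA case, $\pi^i$ is the amount invested and $Z^i$ is wealth; we set $\ell(x)=x$ and $O_i=\R$. In the CRRA cases, $\pi^i$ is the proportion invested and $Z^i$ is log-wealth; we set $\ell(x)=\log(1+x)$ and $O_i=\{x:1+\alpha_ix>0,\ 1+\beta_ix>0\}$. In all cases $Z_0$ is fixed and
\[
\dif Z_t=b(\pi_t)\dif t+\sum_k e_k\pi^k_t(\nu_k\dif W^k_t+\sigma_k\dif B_t)+\sum_{m=0}^n\zeta_m(\pi_t)\dif N^m_t .
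\]
For $a\in O=\prod_iO_i$, the jumps are $\zeta_0(a)=(\ell(\beta_ka_k))_k$ and $\zeta_m(a)=\ell(\alpha_ma_m)e_m$ for $m\ge1$. The drift is $b_k(a)=(\mu_k-\lambda_k\alpha_k-\lambda_0\beta_k)a_k$, with the extra term $-\frac12(\nu_k^2+\sigma_k^2)a_k^2$ in the CRRA cases. The diffusion matrix is $A(a)=\diag(a)\Sigma\diag(a)$.

Agent $i$ maximizes $J_i=\E[U_i(Z_T)]$. In these variables the utilities of \cite{LHYZ} are
\[
\begin{array}{lll}
\text{exponential:}&U_i(z)=-e^{c_i\cdot z},& c_{ik}=-(\mathbf 1_{i=k}-\tau_i)/\delta_i,\quad \delta_i>0;\\[2pt]
\text{power:}&U_i(z)=e^{c_i\cdot z}/p_i,& c_{ik}=p_i(\mathbf 1_{i=k}-\tau_i),\quad p_i\in(0,1);\\[2pt]
\text{logarithmic:}&U_i(z)=z_i-\tau_i\sum_kz_k.&
\end{array}
\]

\begin{definition}[Nash equilibrium]\label{def.nash}
A process $\pi^i$ is \emph{admissible} if it is predictable and takes values in some compact subset of $O_i$. An admissible profile is an \emph{open-loop equilibrium} if no agent can increase $J_i$ by changing to another admissible process. Processes that agree $\dif t\otimes\mathbb P$-a.e.\ are identified.

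A \emph{feedback strategy} is a Lipschitz map $\phi^i$ from $[0,T]\times\R^n$ into a compact subset of $O_i$, used as $\pi^i_t=\phi^i(t,Z_{t-})$. A profile $\phi$ is a \emph{feedback equilibrium} if, at the given initial state, no agent can increase $J_i$ by changing her map while the others keep theirs.
\end{definition}

For exponential and power utilities, define
\[
H_i(a)=c_i\cdot b(a)+\tfrac12c_i^\top A(a)c_i+\sum_{m=0}^n\lambda_m\big(e^{c_i\cdot\zeta_m(a)}-1\big),\qquad \Phi_i(a)=\frac{\partial_iH_i(a)}{c_{ii}}.
\]
The equation $\Phi(a)=0$ is the system of \cite[Theorems 2.2 and 2.6]{LHYZ}; it is written out in \eqref{eq.fexp} and \eqref{eq.fpow}. We call its solutions in $O$ \emph{roots}. A root is \emph{regular} if the Jacobian $\Phi'(a)$ is invertible. The next lemma restates the verification step of \cite{LHYZ} in the form we need.

\begin{lemma}\label{lem.ver}
Consider exponential or power utility, and let $\pi$ be admissible. Then
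\[
\mathcal E^i_t=\exp\Big(c_i\cdot(Z_t-Z_0)-\int_0^tH_i(\pi_s)\dif s\Big)
\]
is a martingale, and $\E[(\mathcal E^i_T/\mathcal E^i_t)^q\mid\mathcal F_t]\le C_q$ for all real $q$ and all $t$. With $\dif\Q^i=\mathcal E^i_T\dif\mathbb P$,
\begin{equation}\label{eq.rep}
J_i=U_i(Z_0)\,\E^{\Q^i}\exp\int_0^TH_i(\pi_s)\dif s .
\end{equation}
The constant equilibria, in either sense, are exactly the roots. A profile that switches from one root to another at a deterministic time is an open-loop equilibrium.
\end{lemma}

\begin{proof}
By It\^o's formula $\mathcal E^i$ is a positive local martingale, hence a supermartingale. This remains true if $c_i$ is replaced by $qc_i$ in both $\mathcal E^i$ and $H_i$. Since $\pi$ stays in a compact set, the moment bounds follow. They also hold at stopping times, so $q=2$ gives the martingale property and \eqref{eq.rep}.

By \eqref{eq.fexp} and \eqref{eq.fpow}, $\Phi_i$ is strictly decreasing in $a_i$. Also $U_i$ has the sign of $c_{ii}$. Thus $\Phi_i(a)=0$ if and only if $a_i$ maximizes $U_i(Z_0)H_i(\cdot,a_{-i})$. The remaining claims follow from \eqref{eq.rep}.
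\end{proof}

\subsection{CARA: Exponential utility}

Put $D_i=(1-\tau_i)\nu_i^2+\sigma_i^2$. Then $\delta_i\Phi_i(a)=f_i(a_i,\sigma\cdot a,\beta\cdot a)$, where
\begin{equation}\label{eq.fexp}
\begin{aligned}
f_i(x,Y,Q)={}&\delta_i\mu_i-D_ix+\tau_i\sigma_iY\\
&+\delta_i\lambda_i\alpha_i\big(e^{-(1-\tau_i)\alpha_ix/\delta_i}-1\big)+\delta_i\lambda_0\beta_i\big(e^{(\tau_iQ-\beta_ix)/\delta_i}-1\big).
\end{aligned}
\end{equation}

Call a partition $\mathcal I=\cA\sqcup\cB\sqcup\cC$ \emph{allowed} if $\beta_i\ne0$ on $\cB$ and $\alpha_i\ne0$ on $\cC$. Parts may be empty. Informally, agents in $\cA$ follow the group's Brownian exposure, agents in $\cB$ follow its jump exposure, and agents in $\cC$ are held in place by their own jump risk. The \emph{uniqueness index} is
\begin{equation}\label{eq.kappa}
\kappa=\max_{\text{allowed}}\kappa(\cA,\cB),\qquad
\kappa(\cA,\cB)=\frac{\big(\sum_{\cA}\tau_i\sigma_i\beta_i/D_i\big)\big(\sum_{\cB}\tau_i\sigma_i/\beta_i\big)}{\big(1-\sum_{\cA}\tau_i\sigma_i^2/D_i\big)\big(1-\sum_{\cB}\tau_i\big)}.
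\end{equation}
The denominator is at least $1-\bar\theta$.

For $q\in\R$, let $I_i(q)$ be the closed interval of minimizers of
\begin{equation}\label{eq.psi}
x\longmapsto\max\{0,\ -(1-\tau_i)\alpha_ix,\ \tau_iq-\beta_ix\},
\end{equation}
where the last entry is omitted if $\beta_i=0$. For $q>0$ we have $I_i(q)=qI_i(1)$, and
\begin{equation}\label{eq.I}
I_i(1)=\begin{cases}
\{x:\alpha_ix\ge0\},&\beta_i=0,\\
\{x:\beta_ix\ge\tau_i\},&\beta_i\ne0,\ \alpha_i\beta_i\ge0,\\
\{\tau_i/(\beta_i-(1-\tau_i)\alpha_i)\},&\alpha_i\beta_i<0.
\end{cases}
\end{equation}
For $m\in\R^n$, let $\xi(m,q)\in\R^n$ solve
\begin{equation}\label{eq.xi}
\xi_i=\Proj_{I_i(q)}\Big(\frac{m_i+\tau_i\sigma_iy}{D_i}\Big),\qquad y=\sigma\cdot\xi .
\end{equation}
As an equation for $y$ this is a contraction with constant at most $\bar\theta$, so it has exactly one solution. The \emph{existence index} is
\[
\rho=\beta\cdot\xi(0,1).
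\]
Neither $\kappa$ nor $\rho$ depends on $\mu$, $\lambda$ or $\delta$.

\begin{theorem}\label{thm.exp}
Consider exponential utility.
\begin{enumerate}
\item[(a)] If $\kappa\le1$, there is at most one root, and it is regular. If $\kappa>1$, then for all $\delta$ and $\lambda_0$ there are $\lambda_1,\dots,\lambda_n$ and $\mu\in\R^n$ for which there are at least two roots.
\item[(b)] If $\rho<1$, there is a root for all $\mu$, $\lambda$ and $\delta$.
\item[(c)] If $\rho>1$, the following hold for all $\lambda$ and $\delta$. A regular root is never the only root. There are at least two roots for all $\mu$ near $0$. There is no root for a nonempty open set of $\mu$.
\item[(d)] If $\kappa<1$, then $\rho<1$, so there is exactly one root for all $\mu$, $\lambda$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a determinant identity.} Consider the row vectors
\[
R_i^{\cA}=e_i-\frac{\tau_i\sigma_i}{D_i}\sigma,\qquad R_i^{\cB}=e_i-\frac{\tau_i}{\beta_i}\beta\quad(\text{if }\beta_i\ne0),\qquad R_i^{\cC}=e_i\quad(\text{if }\alpha_i\neq0).
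\]
An allowed partition selects one row for each $i$. The resulting matrix has the form $I-u\sigma^\top-v\beta^\top$. Its determinant is $(1-\sigma\cdot u)(1-\beta\cdot v)-(\beta\cdot u)(\sigma\cdot v)$, which equals
\begin{equation}\label{eq.Delta}
\Delta(\cA,\cB)=\Big(1-\sum_{\cA}\frac{\tau_i\sigma_i^2}{D_i}\Big)\Big(1-\sum_{\cB}\tau_i\Big)\big(1-\kappa(\cA,\cB)\big).
\end{equation}
Call a matrix \emph{mixed} if, for each $i$, its $i$-th row is a convex combination of the rows available for $i$. By multilinearity its determinant is a convex combination of the numbers \eqref{eq.Delta}. The weight of a partition is the product of the corresponding row weights.

\emph{Step 2: proof of (a).} Integrating along the segment from $a'$ to $a$ gives
\begin{equation}\label{eq.M}
\begin{gathered}
\diag(\delta)\big(\Phi(a')-\Phi(a)\big)=\mathsf M(a-a'),\\
\mathsf M_{ik}=\omega_i\mathbf 1_{i=k}-\tau_i(\sigma_i\sigma_k+w_i\beta_i\beta_k),\qquad \omega_i=D_i+w_i\beta_i^2+d_i.
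\end{gathered}
\end{equation}
Here $w_i$ and $d_i$ are the averages, over the points $x$ of the segment, of
\[
\lambda_0e^{(\tau_i\beta\cdot x-\beta_ix_i)/\delta_i}\qquad\text{and}\qquad\lambda_i(1-\tau_i)\alpha_i^2e^{-(1-\tau_i)\alpha_ix_i/\delta_i}.
\]
For $a'=a$ we have $\mathsf M=-\diag(\delta)\Phi'(a)$. Row $i$ of $\mathsf M$ is $D_iR_i^{\cA}+w_i\beta_i^2R_i^{\cB}+d_iR_i^{\cC}$, with zero terms omitted. So $\diag(\omega)^{-1}\mathsf M$ is mixed.

If $\kappa\le1$, all the numbers \eqref{eq.Delta} are nonnegative, and $\Delta(\mathcal I,\emptyset)>0$ has positive weight. Hence $\det\mathsf M>0$. Thus $\Phi$ is injective and its Jacobian is invertible everywhere.

Now let $\Delta(\cA,\cB)<0$ for an allowed partition, and take $a'=a$. Since $\bar\theta<1$, the linear map $a\mapsto(\beta_ia_i-\tau_i\beta\cdot a)_{i:\beta_i\ne0}$ is onto. Choose $a$ so that $w_i\beta_i^2$ is large on $\cB$ and small off $\cB$. Then choose $\lambda_1,\dots,\lambda_n$ so that $d_i$ is large on $\cC$ and small off $\cC$. This partition has weight close to one, so $\det\mathsf M<0$.

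With the same intensities, choose a second point at which all $w_i\beta_i^2$ are small. There the partitions with $\cB=\emptyset$ carry almost all the weight, so $\det\mathsf M>0$. A continuous injection of $\R^n$ into itself has the same local degree at all points. Therefore $\Phi-\mu$, which does not depend on $\mu$, is not injective, and some $\mu$ gives two roots.

\emph{Step 3: reduction to one variable.} The function $f_i(\cdot,Y,Q)$ has derivative at most $-D_i$. It therefore has a unique zero $x_i(Y,Q)$, which is smooth and satisfies $0\le\partial_Yx_i\le\tau_i\sigma_i/D_i$. So $Y\mapsto\sum_i\sigma_ix_i(Y,Q)$ is a nondecreasing contraction with constant at most $\bar\theta$. Let $Y(Q)$ be its fixed point, and set
\[
a_i(Q)=x_i(Y(Q),Q),\qquad \Psi(Q)=\beta\cdot a(Q)-Q .
\]
Roots correspond bijectively to zeros of the smooth function $\Psi$. If $\Psi(Q)=\Psi'(Q)=0$, then $\beta\cdot a'(Q)=1$, and differentiating $f_i(a_i(Q),Y(Q),Q)=0$ gives $\Phi'(a(Q))a'(Q)=0$. Hence a regular root corresponds to a simple zero.

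\emph{Step 4: behavior at large scales.} Let $R\to\infty$ along a sequence, and let $\mu$ and $Q$ vary with $R$ so that $\delta_i\mu_i/R\to m_i$ and $Q/R\to q$. We claim that
\begin{equation}\label{eq.limit}
\Psi(Q)/R\longrightarrow\Psi_\infty(m,q):=\beta\cdot\xi(m,q)-q.
\end{equation}
First suppose $Y/R\to y$, and let $\bar x$ be the projection of $(m_i+\tau_i\sigma_iy)/D_i$ onto $I_i(q)$. Take $x>\bar x$ that is not an endpoint of $I_i(q)$. There are two cases.
\begin{itemize}
\item If $x$ lies to the right of $I_i(q)$, the maximum in \eqref{eq.psi} is positive and is attained only by entries of positive slope. The corresponding exponentials in $f_i(Rx,Y,Q)$ have negative coefficients and dominate all other terms.
\item If $x$ is interior to $I_i(q)$, all nonconstant entries of \eqref{eq.psi} are negative at $x$. Then $f_i(Rx,Y,Q)/R\to m_i+\tau_i\sigma_iy-D_ix<0$.
\end{itemize}
In both cases $x_i(Y,Q)<Rx$ eventually. With the symmetric argument for $x<\bar x$, we get $x_i(Y,Q)/R\to\bar x$. Now take $y=\sigma\cdot\xi(m,q)$. The contraction property gives
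\[
(1-\bar\theta)\,|Y(Q)-Ry|\le\Big|\sum_i\sigma_ix_i(Ry,Q)-Ry\Big|=o(R),
\]
and \eqref{eq.limit} follows.

For $q\le0$, the function \eqref{eq.psi} vanishes at $0$. Hence $0\in I_i(q)$, and $\beta_ix\ge\tau_iq$ on $I_i(q)$. Consequently
\begin{equation}\label{eq.neg}
\Psi_\infty(m,q)\ge(1-\bar\theta)|q|\qquad(q\le0).
\end{equation}
For fixed $\mu$, it follows that $\Psi(Q)\to+\infty$ as $Q\to-\infty$, while $\Psi(Q)/Q\to\rho-1$ as $Q\to+\infty$. This proves (b).

\emph{Step 5: proof of (c).} If $\rho>1$, then $\Psi\to+\infty$ at both ends, so a simple zero is never the only zero. For $\mu=0$ the origin is a root, and there all $w_i$ equal $\lambda_0$. By Cauchy--Schwarz,
\[
x^\top\diag(\tau)^{-1}\mathsf Mx\ge\sum_i\frac{(D_i+\lambda_0\beta_i^2)x_i^2}{\tau_i}-(\sigma\cdot x)^2-\lambda_0(\beta\cdot x)^2\ge(1-\bar\theta)\sum_i\frac{D_ix_i^2}{\tau_i}.
\]
So this root is regular. A regular root persists for $\mu$ near $0$, and it forces a second root.

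For nonexistence, let $\xi=\xi(0,1)$. Since $\rho>\bar\theta$, some $j$ has $\beta_j\xi_j>\tau_j$. By \eqref{eq.I}, $I_j(q)=\{x:\beta_jx\ge\tau_jq\}$ for $q\ge0$, and the projection that defines $\xi_j$ is inactive. Put $\xi^0=e_j/\beta_j$ and $m_i=D_i\xi_i^0-\tau_i\sigma_i\,\sigma\cdot\xi^0$. Substitution in \eqref{eq.xi} shows that $\xi(m,q)=\xi^0+q\xi$ for $q\ge0$. Thus $\Psi_\infty(m,q)=1+(\rho-1)q$ for $q\ge0$. Together with \eqref{eq.neg}, this gives
\begin{equation}\label{eq.pos}
\Psi_\infty(m,q)>0\quad\text{for all }q\in\R.
\end{equation}
Suppose that $\Psi$ has a zero $Q$ along some sequence with $R\to\infty$ and $\delta_i\mu_i/R\to m_i$. If $Q/R$ has a convergent subsequence, \eqref{eq.limit} contradicts \eqref{eq.pos}. Otherwise, apply \eqref{eq.limit} with $|Q|$ in place of $R$. This gives $\Psi_\infty(0,1)=0$ or $\Psi_\infty(0,-1)=0$, and both are false. So there is no root when $R$ is large and $\diag(\delta)\mu/R$ is near $m$.

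\emph{Step 6: proof of (d).} Let $\kappa<1$. Parts (a) and (c) exclude $\rho>1$. Suppose $\rho=1$, so that $\xi=\xi(0,1)$ satisfies $\beta\cdot\xi=1$. By \eqref{eq.I}, for each $i$ either an available row annihilates $\xi$, or $\alpha_i\beta_i<0$. In the latter case $\xi_i$ lies between $0$ and $\tau_i/\beta_i$, so a convex combination of $R_i^{\cB}$ and $R_i^{\cC}$ annihilates $\xi$. We obtain a singular mixed matrix. This is impossible, because all the numbers \eqref{eq.Delta} are positive.
\end{proof}

When all jumps point in the same direction, the classification is complete. The proof is in Appendix~\ref{app.sign}.

\begin{corollary}\label{cor.sign}
Consider exponential utility. Suppose that the numbers $\alpha_1,\beta_1,\dots,\alpha_n,\beta_n$ are all nonnegative or all nonpositive, and fix any $\lambda$ and $\delta$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\kappa\le1$;
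\item[(ii)] for every $\mu\in\R^n$ there is an open-loop equilibrium;
\item[(iii)] for every $\mu\in\R^n$ there is at most one open-loop equilibrium;
\item[(iv)] for every $\mu\in\R^n$ all open-loop equilibria are constant.
\end{enumerate}
Moreover, let $\kappa>1$ and $\mu\in(0,\infty)^n$. For nonnegative jumps, the drift $R\mu$ admits no open-loop equilibrium when $R$ is large. For nonpositive jumps, the drift $\mu$ admits at least two constant equilibria.
\end{corollary}

\subsection{CRRA: Power utility}

In this subsection put $r_i=p_i\tau_i$ and $D_i=(1-p_i+r_i)\nu_i^2+(1-p_i)\sigma_i^2$. Then $\Phi_i(a)=f_i\big(a_i,\sigma\cdot a,\sum_k\ell(\beta_ka_k)\big)$, where
\begin{equation}\label{eq.fpow}
\begin{aligned}
f_i(x,Y,Q)={}&\mu_i-D_ix-r_i\sigma_iY\\
&+\lambda_i\alpha_i\big((1+\alpha_ix)^{p_i-r_i-1}-1\big)+\lambda_0\beta_i\big((1+\beta_ix)^{p_i-1}e^{-r_iQ}-1\big).
\end{aligned}
\end{equation}
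The relevant index depends only on the preferences:
\[
\gamma=\max_i\frac{r_i}{2-p_i},\qquad \varrho=\sum_i\frac{(\gamma-r_i)^+}{1-p_i}-\gamma .
\]

\begin{theorem}\label{thm.power}
Consider power utility. If $\varrho<1$, there is a root in every market. If $\varrho>1$, there is a market with positive drifts and no root, and another with positive drifts and at least two roots.
\end{theorem}

\begin{proof}
On $O_i$, the function $f_i(\cdot,Y,Q)$ decreases from $+\infty$ to $-\infty$ with derivative at most $-D_i$. Its zero $x_i(Y,Q)$ is smooth and nonincreasing in $Y$. Hence $Y=\sum_i\sigma_ix_i(Y,Q)$ has a unique solution $Y(Q)$, which is smooth. Set
\[
a_i=x_i(Y(Q),Q),\qquad \ell_i=\log(1+\beta_ia_i),\qquad\Psi(Q)=\sum_i\ell_i-Q.
\]
As in Step 3 above, roots correspond to zeros of $\Psi$, and regular roots give simple zeros.

Multiply $f_i=0$ by $a_i/r_i$ and sum over $i$. The terms containing $Y$ add up to $-Y^2$, and those containing $\alpha_i$ are nonpositive. Since $\beta_ia_i>-1$, we obtain
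\[
|a|^2\le C\Big(1+|a|+\sum_i|a|^{p_i}e^{-r_iQ}\Big),\qquad\text{hence}\qquad |a|\le Ce^{\gamma\max(-Q,0)}.
\]
In particular, $\Psi(Q)\to-\infty$ as $Q\to+\infty$.

\emph{Existence.} Let $Q=-L$ with $L\ge0$, and put $l=\max_k\ell_k^+$. Then $0\le l\le\gamma L+C$. If $\beta_k\ne0$, then $|a_k|\le Ce^l$. If $\beta_k=0$ and $a_kY\ge0$, then $f_k=0$ gives $|a_k|\le|\mu_k|/D_k$. Since $Y=\sigma\cdot a$, it follows that $|Y|\le Ce^l$.

If $\ell_i<0$, then $-D_ia_i$ and the term containing $\alpha_i$ both have the sign of $\beta_i$ or vanish. So $f_i=0$ gives $e^{-(1-p_i)\ell_i+r_iL}\le Ce^l$. Adding the resulting bounds,
\[
-\sum_i\ell_i\le\Big[\sum_i\frac{(l-r_iL)^+}{1-p_i}-l\Big]+C.
\]
The bracket is convex and uniformly Lipschitz in $l$. It equals $0$ at $l=0$ and $\varrho L$ at $l=\gamma L$. Therefore $\Psi(-L)\ge(1-\varrho^+)L-C$. If $\varrho<1$, then $\Psi$ changes sign and has a zero.

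\emph{Sharpness.} Let $\varrho>1$, let $j$ attain the maximum defining $\gamma$, and let $\mathcal J=\{i:r_i<\gamma\}$. Note that $j\notin\mathcal J$. Take $\alpha_i=0$ and $\nu_i=1$ for all $i$, and all intensities equal to one. Take $\sigma_i=\beta_i=1$ on $\mathcal J\cup\{j\}$ and $\sigma_i=\beta_i=0$ elsewhere. Let $\mu_j\ge0$, and let $0\le\mu_i\le1$ for $i\ne j$. The constants below are independent of these drifts and of $L=-Q\in\R$.

Now put $l=\log(1+Y^+)$. Since $a_i>-1$ on $\mathcal J$, we have $a_j\le Y+n$ and $\ell_j\le l+C$. The equation $f_j=0$ gives $\mu_j+e^{-(1-p_j)\ell_j+r_jL}\le Ce^l$, so
\begin{equation}\label{eq.l}
l\ge\max\{\gamma L,\ \log(1+\mu_j)\}-C.
\end{equation}
When $l$ is large, $f_i=0$ gives $e^{-(1-p_i)\ell_i+r_iL}\ge e^l/C$ for $i\in\mathcal J$. Using $L\le l/\gamma+C$, we then get
\[
\Psi(-L)\le L+l-\sum_{i\in\mathcal J}\frac{l-r_iL}{1-p_i}+C\le\frac{1-\varrho}{\gamma}\,l+C .
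\]
If $\mu_j$ is large, \eqref{eq.l} shows that $\Psi<0$ everywhere, so there is no root.

For fixed drifts, the same bounds show that $\Psi\to-\infty$ at both ends. At $\mu=0$ the origin is a root. It is regular, because $-\diag(r)^{-1}\Phi'(0)$ is a positive diagonal matrix plus $\sigma\sigma^\top+\beta\beta^\top$. For small positive drifts, $\Psi$ therefore has a simple zero, and hence a second zero.
\end{proof}

\begin{remark}
Let $\bar p=\max_ip_i$ and $\theta_{\max}=\max_i\theta_i$. Then $\varrho<\bar p\,\theta_{\max}/((2-\bar p)(1-\bar p))$. So $\varrho<1$ whenever $\bar p\le2-\sqrt2$. It also holds when $\bar p(1+\theta_{\max})<1$, which is just one of the three conditions of \cite[Corollary 2.8]{LHYZ}. Finally, it holds for arbitrary $p_i$ when the $\theta_i$ are equal, since then $\gamma\le\tau_i$ and $\varrho<\bar\theta$.
\end{remark}

\subsection{CRRA: Logarithmic utility}

The growth rate
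\[
g_k(a_k)=b_k(a)+\lambda_k\log(1+\alpha_ka_k)+\lambda_0\log(1+\beta_ka_k)
\]
is strictly concave and tends to $-\infty$ at both ends of $O_k$. Its maximizer $a_k^*$ is the constant equilibrium strategy of \cite[Theorem 2.9]{LHYZ}. The open-loop game decouples. The closed-loop game does not, because an agent's trades can change what the others do. The following argument covers both.

\begin{theorem}\label{thm.log}
Consider logarithmic utility. Take any sets of strategies, possibly path-dependent and closed-loop, that contain the constants and for which every profile generates an admissible process $\pi$. Then $a^*$ is a Nash equilibrium, and every Nash equilibrium generates $\pi=a^*$ a.e.
\end{theorem}

\begin{proof}
Let $L_k=\E\int_0^T\big(g_k(a_k^*)-g_k(\pi^k_t)\big)\dif t\ge0$, and let $J_i^*$ be the payoff under $a^*$. For every profile,
\[
J_i=J_i^*-L_i+\tau_i\sum_kL_k .
\]
Since $\tau_i<1$, the profile $a^*$ is an equilibrium. By playing $a_i^*$, agent $i$ obtains at least $J_i^*$, however the others react. So any equilibrium satisfies $L_i\le\tau_i\sum_kL_k$ for all $i$. Summing over $i$ and using $\bar\theta<1$ gives $L_k=0$ for all $k$.
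\end{proof}

\section{Non-constant strategies}\label{sec.nonconstant}

Throughout this section the utility is exponential or power.

\subsection{Open-loop equilibria}\label{sec.open}

\begin{theorem}\label{thm.open}
Let $K\subset O$ be compact.
\begin{enumerate}
\item[(a)] If $K$ contains no root, no open-loop equilibrium takes values in $K$.
\item[(b)] If $K$ contains exactly one root and that root is regular, it is the only open-loop equilibrium with values in $K$.
\item[(c)] If $K$ contains two roots, a continuum of non-constant open-loop equilibria take values in $K$.
\end{enumerate}
The same statements hold with $O$ in place of $K$.
\end{theorem}

\begin{proof}
Part (c) follows from Lemma~\ref{lem.ver}. The last sentence follows from (a)--(c), because each admissible profile stays in a compact set. Let $\pi$ be an equilibrium with values in $K$, and fix $a\in K$. We write $\E_s$ for conditional expectation given $\mathcal F_s$.

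For bounded predictable $h$, the process $\pi^i+\varepsilon h$ is admissible for small $|\varepsilon|$. The derivative of $Z^i_T$ at $\varepsilon=0$ is $\int_0^Th\dif\Gamma$, where
\[
\dif\Gamma=\partial_ib_i(\pi)\dif t+\nu_i\dif W^i+\sigma_i\dif B+\alpha_i\ell'(\alpha_i\pi^i)\dif N^i+\beta_i\ell'(\beta_i\pi^i)\dif N^0 .
\]
All integrands are bounded, so all exponential moments are finite and we may differentiate $J_i$ under the expectation. Optimality gives
\begin{equation}\label{eq.foc}
\E^{\Q^i}\Big[\Xi\int_0^Th\dif\Gamma\Big]=0,\qquad\Xi=\exp\int_0^TH_i(\pi)\dif t .
\end{equation}
Under $\Q^i$, the process $\nu_iW^i+\sigma_iB$ has drift $\sum_k\Sigma_{ik}c_{ik}\pi^k$, and $N^m$ has intensity $\lambda_me^{c_i\cdot\zeta_m(\pi)}$. Thus $\dif\Gamma=\Phi_i(\pi)\dif t+\dif\widetilde\Gamma$, where $\widetilde\Gamma$ is a $\Q^i$-martingale with $\dif\langle\widetilde\Gamma\rangle\le C\dif t$.

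Take $h=\mathbf 1_F\mathbf 1_{(s,T]}\Phi_i(\pi)$ with $F\in\mathcal F_s$. The variable $\Xi_s=\exp\big(\int_0^sH_i(\pi)\dif t+(T-s)H_i(a)\big)$ is bounded and $\mathcal F_s$-measurable, so \eqref{eq.foc} yields
\[
\E_s^{\Q^i}\Big[\Xi\int_s^T\Phi_i(\pi)^2\dif t\Big]=-\E_s^{\Q^i}\Big[(\Xi-\Xi_s)\int_s^T\Phi_i(\pi)\dif\widetilde\Gamma\Big].
\]
Here $\Xi\ge1/C$ and $|\Xi-\Xi_s|\le C\int_s^T|\pi-a|\dif t$. By Cauchy--Schwarz,
\begin{equation}\label{eq.key}
\E_s^{\Q^i}\int_s^T\Phi_i(\pi)^2\dif t\le C\,\E_s^{\Q^i}\Big[\Big(\int_s^T|\pi-a|\dif t\Big)^2\Big].
\end{equation}

To add these inequalities we need a common measure. For a bounded predictable $g\ge0$ and $\Q\in\{\mathbb P,\Q^1,\dots,\Q^n\}$, let
\[
[g]_{t,\Q}=\sup_{t\le s\le T}\Big\|\E_s^{\Q}\int_s^Tg_r\dif r\Big\|_\infty .
\]
For $s\ge t$,
\[
\E^\Q_s\Big[\Big(\int_s^Tg_r\dif r\Big)^2\Big]=2\,\E^\Q_s\int_s^Tg_r\,\E^\Q_r\Big[\int_r^Tg_u\dif u\Big]\dif r\le2[g]_{t,\Q}^2 .
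\]
Cauchy--Schwarz and the moment bounds of Lemma~\ref{lem.ver} now show that these $n+1$ quantities are equivalent, with constants independent of $t$ and $g$.

Suppose $\pi=a$ a.e.\ on $(T_1,T]$, which holds trivially for $T_1=T$. Then \eqref{eq.key} gives, for $t<T_1$,
\begin{equation}\label{eq.small}
\big[|\Phi(\pi)|^2\big]_{t,\mathbb P}\le C(T_1-t)\big[|\pi-a|^2\big]_{t,\mathbb P},
\end{equation}
with $C$ independent of $t$ and $T_1$.

In case (a), $|\Phi|$ has a positive minimum on $K$. With $T_1=T$, \eqref{eq.small} gives $T-t\le C(T-t)^2$ for all $t<T$, which is false. In case (b), let $a$ be the root. Regularity and compactness give $|x-a|\le C|\Phi(x)|$ on $K$. So \eqref{eq.small} forces $\pi=a$ on an interval of fixed length to the left of $T_1$. Finitely many such steps reach time $0$.
\end{proof}

\begin{remark}\label{rem.switch}
The switching profiles in (c) depend only on time. By \eqref{eq.rep}, they are equilibria from every initial time and state, against every admissible deviation. They therefore refute the conjecture of \cite{LHYZ} whether strategies are read as processes or as Borel functions of time and state. They are discontinuous in time, which motivates the next subsection.
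\end{remark}

\subsection{Feedback equilibria}\label{sec.feedback}

With feedback strategies, a deviation changes the other agents' positions and \eqref{eq.foc} no longer applies. Since the agents control volatility, this effect enters the Nash system in its highest-order terms. At a regular root $a$ with nonzero entries, define
\[
\mathsf E_{ik}=\partial_kH_i(a),\qquad \mathsf G_{ik}=\partial_k\partial_iH_i(a)=c_{ii}\partial_k\Phi_i(a),\qquad \mathsf K=\mathsf E\,\mathsf G^{-1}\diag(a)^{-1}.
\]
We call a root \emph{parabolic} if it is regular, has nonzero entries, and satisfies, for every $\eta\in\R^n\setminus\{0\}$,
\begin{equation}\label{eq.par}
\text{all eigenvalues of }\ \mathsf K\diag\big(\eta_i(\Sigma\eta)_i\big)\ \text{ have real part less than }\tfrac12\eta^\top\Sigma\eta .
\end{equation}

\begin{theorem}\label{thm.feedback}
Suppose $\Sigma$ is positive definite and every root is parabolic. Then every feedback equilibrium is constant on $[0,T]\times\R^n$.
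\end{theorem}

We use two classical results. The first is the support theorem \cite[Section I.8]{Bass}. A continuous diffusion with bounded coefficients and a uniformly elliptic diffusion matrix stays, with positive probability, within any given distance of any given continuous path with the same starting point, over a finite time interval.

The second is Schauder's theorem; see \cite[Chapter IV, \S5, and Chapter VII, \S10]{LSU} and \cite{Sol}. On a strip $[T-\varepsilon,T]\times\R^n$, let $\|\cdot\|$ and $\|\cdot\|_*$ be the parabolic H\"older norms of $C^{1/4,\,1/2}$ and $C^{1+1/4,\,2+1/2}$. Let $P$ be one of the following:
\begin{itemize}
\item a scalar uniformly elliptic operator with coefficients in $C^{1/4,\,1/2}$;
\item a matrix of homogeneous second-order operators with constant coefficients, whose symbol has only eigenvalues with negative real part at every nonzero frequency.
\end{itemize}
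If $\|f\|<\infty$, the problem $\partial_tu+Pu=f$, $u(T)=0$, has a unique solution with $\|u\|_*<\infty$, and $\|u\|_*\le C\|f\|$. The constant does not grow as $\varepsilon$ decreases, as one sees by extending $f$ constantly in time. By interpolation, $u(T)=0$ also implies
\begin{equation}\label{eq.interp}
\|u\|+\|\nabla u\|\le C\varepsilon^{1/2}\|u\|_*\qquad(\varepsilon\le1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.feedback}]
Let $\phi$ be a feedback equilibrium. Suppose it is constant on $(T_1,T]\times\R^n$ for some $T_1>0$, which holds trivially for $T_1=T$. By continuity, it suffices to show that $\phi$ is constant on some strip $[T_1-\varepsilon,T_1]\times\R^n$. We only use deviations that agree with $\phi$ from time $T_1$ on. For these, $J_i$ is a fixed positive multiple of $\E U_i(Z_{T_1})$. We may therefore assume $T_1=T$.

\emph{Step 1: $\phi(T,z)$ is a root for $z$ in the support of $Z_T$.} Let $\chi\ge0$ be a nonzero Lipschitz function on $\R$ supported in $[0,1]$. Let $h$ be Lipschitz on $\R^n$ with small supremum norm. Agent $i$ adds $\chi((T-t)/\varepsilon)h(z)$ to her feedback, which does not affect $Z_{T-\varepsilon}$. Apply \eqref{eq.rep} conditionally on $\mathcal F_{T-\varepsilon}$. The later increments of $Z$ have conditional first moments $O(\varepsilon^{1/2})$ under $\Q^i$, so her payoff is
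\[
\E\Big[U_i(Z_{T-\varepsilon})\Big(1+\varepsilon\int_0^1H_i\big(\phi(T,Z_{T-\varepsilon})+\chi(s)h(Z_{T-\varepsilon})e_i\big)\dif s\Big)\Big]+O(\varepsilon^{3/2}).
\]
Subtract the payoff for $h=0$, divide by $\varepsilon$, and let $\varepsilon\to0$. Then replace $h$ by small positive and negative multiples of itself. This gives
\[
\E\big[U_i(Z_T)\,\partial_iH_i(\phi(T,Z_T))\,h(Z_T)\big]=0
\]
for all bounded Lipschitz $h$. The claim follows by continuity.

\emph{Step 2: full support.} Let $z$ lie in the support of $Z_T$. Roots have nonzero entries, so $A(\phi)$ is uniformly elliptic for times near $T$ and states within some distance $2r$ of $z$. For some such time $s<T$, we have $|Z_s-z|<r$ with positive probability. With positive probability, independently of the Brownian motions, no jump occurs in $(s,T]$. Apply the support theorem to straight segments, after modifying the coefficients outside the ball of radius $2r$. It shows that the support of $Z_T$ contains the ball of radius $r$ about $z$.

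The support is thus open and closed, so it equals $\R^n$. Regular roots are isolated, so $\phi(T,\cdot)$ is identically equal to one root $a$. Put $g=\phi-a$. Since $g$ is Lipschitz and vanishes at time $T$,
\begin{equation}\label{eq.g}
\|g\|\le C\varepsilon^{1/2}\quad\text{on }[T-\varepsilon,T]\times\R^n .
\end{equation}
For small $\varepsilon$, $A(\phi)$ is uniformly elliptic on this whole strip. By the argument above, $Z_s$ has full support for every $s\in(T-\varepsilon,T]$.

\emph{Step 3: the Nash system.} Let $\mathcal G^x$ be the generator of $Z$ under the constant profile $x\in O$. Then $\mathcal G^x(U_iu)=U_i\,(\mathcal L_i^xu+H_i(x)u)$, where
\[
\mathcal L_i^xu(z)=\tfrac12\Tr\big(A(x)\nabla^2u\big)+\big(b(x)+A(x)c_i\big)\cdot\nabla u+\sum_m\lambda_me^{c_i\cdot\zeta_m(x)}\big(u(z+\zeta_m(x))-u(z)\big).
\]
Consider the scalar linear problem
\begin{equation}\label{eq.pde}
\partial_tu^i+\mathcal L_i^{\phi}u^i+\big(H_i(\phi)-H_i(a)\big)(1+u^i)=0,\qquad u^i(T)=0 .
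\end{equation}
Composition with the Lipschitz map $(t,z)\mapsto(t,z+\zeta_m(\phi(t,z)))$ is bounded for $\|\cdot\|$, uniformly in $\varepsilon$. By \eqref{eq.interp}, the lower-order and nonlocal terms in $u^i$ have norm at most $C\varepsilon^{1/2}\|u^i\|_*$. For small $\varepsilon$, the scalar Schauder theorem and the contraction principle give a solution with $\|u^i\|_*<\infty$.

The function $v^i=U_ie^{(T-t)H_i(a)}(1+u^i)$ solves $\partial_tv^i+\mathcal G^\phi v^i=0$ with $v^i(T)=U_i$. Let $h$ be Lipschitz with compact support in the open strip, and let $Z^r$ be the state under $\phi+rhe_i$. By It\^o's formula, the gain from this deviation is
\[
\E\int_{T-\varepsilon}^T\big(\mathcal G^{\phi+rhe_i}-\mathcal G^\phi\big)v^i(s,Z^r_s)\dif s .
\]
The stochastic integrals have mean zero, because $v^i$ and $\nabla v^i$ grow at most exponentially. The gain is nonpositive for both signs of $r$, and $Z^r\to Z$ in probability as $r\to0$. Hence
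\[
\E\int_{T-\varepsilon}^T\big(h\,\partial_{x_i}\mathcal G^xv^i|_{x=\phi}\big)(s,Z_s)\dif s=0.
\]
Full support and continuity now give, throughout the strip,
\begin{equation}\label{eq.focfb}
\partial_{x_i}\mathcal L_i^xu^i\big|_{x=\phi}+\partial_iH_i(\phi)(1+u^i)=0 .
\end{equation}

\emph{Step 4: linearization.} Put $(\mathcal Du)^i=\sum_k\Sigma_{ik}a_k\partial_i\partial_ku^i$. The first term of \eqref{eq.focfb} is $\sum_k\Sigma_{ik}\phi^k\partial_i\partial_ku^i$ plus lower-order terms. Each of these is a smooth function of $\phi$ times $u^i$ or a first derivative of $u^i$, evaluated at $z$ or at $z+\zeta_m(\phi)$. Expand \eqref{eq.pde} and \eqref{eq.focfb} around $\phi=a$, recalling that $\partial_iH_i(a)=0$. The H\"older space is an algebra, so \eqref{eq.interp} and \eqref{eq.g} give
\begin{gather*}
\partial_tu+\tfrac12\Tr\big(A(a)\nabla^2\big)u+\mathsf Eg=F_1,\qquad \mathcal Du+\mathsf Gg=F_2,\\
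\|F_1\|+\|F_2\|\le C\varepsilon^{1/2}\big(\|u\|_*+\|g\|\big).
\end{gather*}
Eliminating $g$ yields
\[
\partial_tu+Pu=F_1-\mathsf E\mathsf G^{-1}F_2,\qquad P=\tfrac12\Tr\big(A(a)\nabla^2\big)I-\mathsf E\mathsf G^{-1}\mathcal D.
\]
At the frequency $\diag(a)^{-1}\eta$, the symbol of $P$ is $-\frac12(\eta^\top\Sigma\eta)I+\mathsf K\diag(\eta_i(\Sigma\eta)_i)$. By \eqref{eq.par}, Schauder's theorem for systems applies. Together with $g=\mathsf G^{-1}(F_2-\mathcal Du)$, it gives
\[
\|u\|_*+\|g\|\le C\varepsilon^{1/2}\big(\|u\|_*+\|g\|\big),
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$ we conclude that $g=0$.
\end{proof}

The hypotheses can be verified in two regimes. The proof is in Appendix~\ref{app.feedback}.

\begin{corollary}\label{cor.feedback}
For exponential utility there is exactly one feedback equilibrium, and it is constant, in each of the following cases.
\begin{enumerate}
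\item[(a)] \emph{Weak competition.} The matrix $\Sigma$ is positive definite, all $\mu_i\ne0$, and $\max_i\theta_i$ is small enough in terms of the other parameters.
\item[(b)] \emph{Many agents.} For some $C_0>1$, the numbers $\mu_i,\nu_i,|\beta_i|,\delta_i,\lambda_m$ lie in $[1/C_0,C_0]$, the $\beta_i$ have one sign, $\sigma_i,|\alpha_i|\le C_0$, and $\bar\theta,\kappa\le1-1/C_0$. In addition $n\ge n_0$, where $n_0$ depends only on $C_0$.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec.examples}

\noindent\textbf{The experiments of \cite{LHYZ}.}
Consider exponential utility with all $\sigma_i,\beta_i>0$. Let $k$ be the ratio of the largest to the smallest of the numbers $\beta_i/\sigma_i$. For a partition, put $u=\sum_{\cA}\tau_i\sigma_i^2/D_i$ and $v=\sum_{\cB}\tau_i$. Since $u+v\le\bar\theta<1$,
\[
\kappa(\cA,\cB)\le\frac{k\,uv}{(1-u)(1-v)}\le k\Big(\frac{\bar\theta}{2-\bar\theta}\Big)^2 .
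\]
Both parameter families in \cite[Section 4.3]{LHYZ} have $k\le4/3$ and $\bar\theta\le3/4$, so $\kappa\le0.48$. For every $n$ there is thus exactly one open-loop equilibrium, and it is constant. This includes the heterogeneous family, which violates the conditions of \cite{LHYZ} and for which uniqueness was observed there numerically. Corollary~\ref{cor.feedback}(b) also applies to both families for large $n$. We have not estimated $n_0$.

\smallskip
\noindent\textbf{Counterexamples.}
Take two exponential agents with the same $\theta,\nu,\sigma$, with $\alpha_1=\alpha_2=0$, and with $\beta_1/\beta_2\ge1$. Then
\[
\kappa=\Big(\frac{\theta}{2-\theta}\Big)^2\frac{\sigma^2}{\nu^2+\sigma^2}\,\frac{\beta_1}{\beta_2}.
\]
Only the ratio of the jump sizes enters. If $\sigma>0$, we can therefore have $\kappa>1$ with arbitrarily weak competition and with arbitrarily small and rare jumps.

For instance, let $\theta=0.8$, $\nu=\sigma=0.3$, $\delta_i=1$, $\lambda_m=0.25$ and $\beta=\pm(0.25,0.05)$. Then $\kappa=10/9$. Both conditions of \cite[Corollary 2.5]{LHYZ} hold for the box $[-1,1]^2$, since $\lambda_0\beta_1^2e^{2|\beta_1|}<0.026$.
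\begin{itemize}
\item With the minus sign, Corollary~\ref{cor.sign} gives at least two constant equilibria for \emph{every} positive drift. At most one of them lies in the box. Switching between them gives a continuum of non-constant equilibria.
\item With the plus sign, there is no open-loop equilibrium for $\mu=(R,R)$ with $R$ large. So the existence assertion of \cite[Corollary 2.5]{LHYZ} needs a further hypothesis. Its conditions do not involve $\mu$, and the iteration in its proof need not preserve the box. Its uniqueness assertion is unaffected.
\end{itemize}
For power utility, take $n=2$, $p_1=p_2=0.9$ and $\theta=(0.9,0.1)$. Then $\varrho>2.8$, so Theorems~\ref{thm.power} and~\ref{thm.open} give one market with no open-loop equilibrium and another with non-constant ones.

\section{Conclusion}\label{sec.conclusion}

For exponential utility and jumps of one sign, the inequality $\kappa\le1$ decides whether existence, uniqueness and constancy of bounded open-loop equilibria hold for all drifts. The conjecture that all equilibria are constant holds for logarithmic utility and fails in general for the other two utilities. For those, Theorems~\ref{thm.open} and~\ref{thm.feedback} give conditions under which it holds.

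Several questions remain. We have not settled existence when $\rho=1$ with jumps of mixed signs, or when $\varrho=1$. We have no exact criterion for uniqueness of roots under power utility. We do not know whether a non-constant Lipschitz feedback equilibrium can exist when \eqref{eq.par} fails.

\appendix

\section{Proof of Corollary \ref{cor.sign}}\label{app.sign}

Changing the signs of $a,\mu,\alpha,\beta$ together preserves the equation $\Phi=0$ and the indices $\kappa$ and $\rho$. For the equivalence we may therefore assume $\alpha_i,\beta_i\ge0$. Let $\xi=\xi(0,1)$ and $y=\sigma\cdot\xi$. By \eqref{eq.I}, $\xi_i\ge\tau_i\sigma_iy/D_i$. Multiplying by $\sigma_i$ and summing gives $y\ge0$. Hence $\xi\ge0$ and
\begin{equation}\label{eq.max}
\xi_i=\max\{\tau_i\sigma_iy/D_i,\ \tau_i/\beta_i\},
\end{equation}
where the second entry is omitted if $\beta_i=0$.

\emph{The case $\kappa>1$.} Take an allowed partition with $\kappa(\cA,\cB)>1$. By \eqref{eq.max},
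\[
y\ge y\sum_{\cA}\frac{\tau_i\sigma_i^2}{D_i}+\sum_{\cB}\frac{\tau_i\sigma_i}{\beta_i},
\]
and therefore
\[
\rho\ge y\sum_{\cA}\frac{\tau_i\sigma_i\beta_i}{D_i}+\sum_{\cB}\tau_i\ge\kappa(\cA,\cB)\Big(1-\sum_{\cB}\tau_i\Big)+\sum_{\cB}\tau_i>1 .
\]
Theorems~\ref{thm.exp}(c) and~\ref{thm.open} show that (ii), (iii) and (iv) all fail.

\emph{The case $\kappa\le1$.} Theorems~\ref{thm.exp}(a) and~\ref{thm.open} give (iii) and (iv). Theorem~\ref{thm.exp}(c) then forces $\rho\le1$. If $\rho<1$, then (ii) follows from Theorem~\ref{thm.exp}(b).

Suppose $\rho=1$. For $Q,x\ge0$, both jump terms of $f_i(Q\xi_i+x,\cdot,Q)$ are nonpositive. So for $V\ge0$,
\[
f_i(Q\xi_i+x,\ Qy+V,\ Q)\le\delta_i\mu_i-D_ix+\tau_i\sigma_iV .
\]
Thus $x_i(Qy+V,Q)\le Q\xi_i+(\delta_i|\mu_i|+\tau_i\sigma_iV)/D_i$. For a large constant $V$, the nondecreasing contraction defining $Y(Q)$ therefore preserves $(-\infty,Qy+V]$. It follows that $Y(Q)\le Qy+V$ and $a_i(Q)\le Q\xi_i+C$ for all $Q\ge0$.

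Some $j$ has $D_j\xi_j>\tau_j\sigma_jy$, since otherwise $y=0$, $\xi=0$ and $\rho=0$. For this $j$, \eqref{eq.max} gives $\beta_j>0$ and $\beta_j\xi_j=\tau_j$. For each fixed real $x$, as $Q\to+\infty$,
\[
f_j(Q\xi_j+x,Y(Q),Q)\le O(1)-Q(D_j\xi_j-\tau_j\sigma_jy)\longrightarrow-\infty .
\]
Hence $a_j(Q)-Q\xi_j\to-\infty$, and $\Psi(Q)=\beta\cdot(a(Q)-Q\xi)\to-\infty$. Since $\Psi(Q)\to+\infty$ as $Q\to-\infty$, a root exists. This proves (ii).

\emph{Positive drifts.} Let $\kappa>1$, so that $\rho>1$, and let $\mu\in(0,\infty)^n$. For nonnegative jumps, $\Psi_\infty$ is nondecreasing in $m$ and positively homogeneous in $(m,q)$. The vector $\diag(\delta)\mu$ dominates a small positive multiple of the vector $m$ in \eqref{eq.pos}, so it also satisfies \eqref{eq.pos}. The end of Step 5 shows that $R\mu$ has no root for large $R$, and Theorem~\ref{thm.open} applies.

For nonpositive jumps, $f_i(0,Y,0)>0$ whenever $Y\ge0$. Hence $Y(0)\ge0$ and all $a_i(0)>0$. As $\beta\ne0$, this gives $\Psi(0)<0$. Since $\Psi\to+\infty$ at both ends, it has at least two zeros. \qed

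\section{Proof of Corollary \ref{cor.feedback}}\label{app.feedback}

In both cases $\kappa<1$; for (a), note that $\kappa\to0$ as $\theta\to0$. By Theorem~\ref{thm.exp} there is exactly one root $a$, and it is regular. By Lemma~\ref{lem.ver} and Theorem~\ref{thm.feedback}, it suffices to show that $a$ is parabolic.

(a) At $\theta=0$, the function $H_i$ depends only on $a_i$. The root is then regular and $\mathsf E=0$. Its entries are nonzero, because $\Phi_i(0)=\mu_i\ne0$. By the implicit function theorem, the root and $\mathsf K$ are continuous in $\theta$ near $0$. So \eqref{eq.par} holds for small $\theta$.

(b) All constants depend only on $C_0$. Since the $\beta_i$ have one sign, any matrix \eqref{eq.M} can be written as $\mathsf M=\diag(\omega)(I-\mathsf U\mathsf V^\top)$. Here $\mathsf U$ and $\mathsf V$ are $n\times2$ matrices with rows
\[
\mathsf U_i=\frac{\tau_i}{\omega_i}(\sigma_i,\ w_i|\beta_i|),\qquad\mathsf V_i=(\sigma_i,\ |\beta_i|).
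\]
Their entries are nonnegative and of size $O(1/n)$ and $O(1)$ respectively, uniformly in $w_i$ and $d_i$. So the $2\times2$ matrix $\mathsf V^\top\mathsf U$ is nonnegative and bounded, and its diagonal entries are at most $\bar\theta$. By \eqref{eq.Delta},
\[
\det(I-\mathsf V^\top\mathsf U)=\det(I-\mathsf U\mathsf V^\top)\ge(1-\bar\theta)(1-\kappa)\ge C_0^{-2}.
\]
Hence $(I-\mathsf V^\top\mathsf U)^{-1}$ is nonnegative and bounded, and
\begin{equation}\label{eq.inv}
\mathsf M^{-1}=\big(I+\mathsf U(I-\mathsf V^\top\mathsf U)^{-1}\mathsf V^\top\big)\diag(\omega)^{-1}
\end{equation}
is nonnegative with bounded row and column sums.

Taking $a'=0$ in \eqref{eq.M} gives $a=\mathsf M^{-1}\diag(\delta)\mu$, so $\max_i|a_i|\le C$. The $\omega_i$ for this segment are then bounded, and \eqref{eq.inv} gives $a_i\ge\delta_i\mu_i/\omega_i\ge1/C$.

Next, $\mathsf E_{ii}=0$. For $k\ne i$, $\mathsf E_{ik}$ is $c_{ik}$ times a bounded quantity, so $\mathsf E_{ik}=O(1/n)$. Also $\mathsf G=\diag\big((1-\tau_i)/\delta_i^2\big)\mathsf M$, with $\mathsf M$ taken at $a'=a$. By \eqref{eq.inv}, all entries of $\mathsf K$ are $O(1/n)$. Finally,
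\[
\sum_i|\eta_i(\Sigma\eta)_i|\le\sum_i\nu_i^2\eta_i^2+|\sigma\cdot\eta|\sum_i\sigma_i|\eta_i|\le C\sqrt n\;\eta^\top\Sigma\eta .
\]
The absolute row sums of $\mathsf K\diag(\eta_i(\Sigma\eta)_i)$ are therefore at most $Cn^{-1/2}\eta^\top\Sigma\eta$. This gives \eqref{eq.par} for large $n$. \qed

\end{document}
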